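\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Lower bounds for Poisson and least-squares regression\\ against all algorithms that do not store the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual solvers for linear Poisson regression keep one number per sample and one per feature, and their speed depends on a condition number $\kappa$. We ask whether an arbitrary algorithm, which reads $n$ samples of $\R^d$ in $p$ sequential passes with much more memory, can be faster. We prove two lower bounds. First, with fewer than $cd^2/(p+\sqrt\kappa)^5$ bits, no algorithm converges faster than $((\sqrt\kappa-1)/(\sqrt\kappa+1))^{2p}$. Accelerated dual ascent thus uses an optimal number of passes, up to a constant. The bound also holds for least squares, where it is the rate of the conjugate gradient method, and it loses only a logarithm if the data are shuffled beforehand. Second, for every $n\ge 2d$, solving linear Poisson regression to constant accuracy requires $\Omega(nd/(p^7\log n))$ bits, even with bounded features and labels. A polylogarithmic number of passes is therefore possible only by storing essentially the whole dataset. For gradient-Lipschitz losses, a memory independent of $n$ is enough.
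\end{abstract}

\section{Introduction}

First-order methods are chosen for large finite sums because they need little memory. They pay for it with a number of passes over the data that grows with the condition number. Whether this price is necessary is a question about all algorithms, including those that sketch, precondition or store part of the data. We study it for linear Poisson regression,
\begin{equation}\label{eq:primal}
\min_{w\in\Pi(X)}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\big(w^\top x_i-y_i\log(w^\top x_i)\big)+\frac\lambda2\|w\|^2,
\end{equation}
where $x_i\in\R^d$, the $y_i$ are positive integers, $\lambda>0$, and $\Pi(X)=\{w: w^\top x_i>0\text{ for all }i\}$ is non-empty. The gradient of $P$ is not Lipschitz.

Bompaire, Ga\"iffas and Bacry \cite{BGB} obtain a linear rate for~\eqref{eq:primal} by running a shifted version of Stochastic Dual Coordinate Ascent (SDCA) \cite{SZ} on the dual objective
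\[
D(\alpha)=\frac1n\sum_{i=1}^n y_i\Big(1+\log\frac{\alpha_i}{y_i}\Big)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1{\lambda n}\sum_{i=1}^n(\alpha_i-1)x_i .
\]
The optima satisfy $P(w^*)=D(\alpha^*)$, $w^*=w(\alpha^*)$ and $\alpha_i^*=y_i/(x_i^\top w^*)$. Their rate depends on the conditioning of the data and on bounds $\beta_i\ge\alpha_i^*$. They compare their method with Newton's, and leave better rates to future work. We show that no algorithm making sequential passes can combine the memory of a dual method with a condition-free, polylogarithmic number of passes.

\paragraph{Related works.}
Classical lower bounds restrict how the objective is accessed \cite{NY,Nes,WS,BHSW}, or which operations are performed on it \cite{AS}. They do not cover an algorithm that reads the vectors $x_i$ and computes freely with them. The memory-query tradeoffs of \cite{MSSV,MNS} also concern oracles, for non-smooth functions.

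For explicit data, Dagan, Kur and Shamir \cite{DKS} prove that linear regression needs $\Omega(d^2)$ bits in one pass. Sharan, Sidford and Valiant \cite{SSV} prove that subquadratic memory forces $\Omega(d\log\log(1/\varepsilon))$ independent Gaussian samples, and conjecture a polynomial dependence on the condition number in that model. Communication bounds for solving linear systems exactly \cite{VWW} give no rate in terms of conditioning. For linear programs with $n$ constraints, Assadi, Karpov and Zhang \cite{AKZ} prove that $p$ passes need $\Omega(n^{1/(2p)}/p^3)$ bits, which is less than a dual vector occupies.

Our proofs borrow from several sources. The first instance is Nesterov's tridiagonal quadratic \cite{Nes}, with rotations inserted between its blocks. The induction follows the pattern of pointer chasing \cite{NW}. Hiding a pointer in a set intersection is due to Assadi, Chen and Khanna \cite{ACK}, who use it for graph problems, and we analyze it with the tools of \cite{BJKS}. The second instance is compressed by random superimposed codes \cite{KS}. For shuffled data we make misplaced samples public, in the spirit of \cite{CCM}.

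\paragraph{Our contribution.}
Theorem~\ref{th:rate} shows that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ passes are necessary for every algorithm whose memory is somewhat below $d^2$, for both Poisson and least-squares regression. Theorem~\ref{th:shuffle} extends this to shuffled data. To our knowledge, these are the first bounds of this order with no restriction on the computations performed on the samples. Their proof replaces the usual entropy induction for pointer chasing by one on a transport distance, in which errors add up without being amplified.

Theorem~\ref{th:tall} concerns $n\gg d$. It shows that a few passes require a memory of order $nd$, up to logarithms. This goes beyond both the $d^2$ numbers of Newton's method and the $n$ numbers of a dual method, and it is false for gradient-Lipschitz losses.

\paragraph{Outline.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:rate} identifies the optimal linear rate, and Section~\ref{sec:tall} treats tall datasets. All proofs are in Section~\ref{sec:proofs}.

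\section{Algorithms with limited memory}\label{sec:model}

\begin{definition}
A \emph{$(p,S)$-algorithm} reads the list $(x_1,y_1),\dots,(x_n,y_n)$ from start to end $p$ times, and keeps a state of $S$ bits. After each sample, the new state is an arbitrary measurable function of the old state, the sample, the time and a random seed. The output $\hat w\in\R^d$ is a function of the final state and the seed.
\end{definition}

The seed may be arbitrarily long, and computation is free. The parameters $n,d,\lambda$ are known to the algorithm, as are $\kappa$, $\beta$ and $\alpha^{(0)}$ below.

\begin{definition}
A \emph{$\kappa$-conditioned Poisson instance} is a problem~\eqref{eq:primal} with bounds $\beta_i\ge\alpha_i^*$ and a starting point $0<\alpha_i^{(0)}\le\beta_i$, such that
\begin{equation}\label{eq:kappa}
1+\frac1{\lambda n}\,\lambda_{\max}\Big(\sum_{i=1}^n\frac{\beta_i^2}{y_i}x_ix_i^\top\Big)\le\kappa .
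\end{equation}
Its initial gap is $\Delta_0=D(\alpha^*)-D(\alpha^{(0)})$.

A \emph{$\kappa$-conditioned least-squares instance} is an objective $Q(w)=\frac1{2n}\sum_i(w^\top x_i-y_i)^2+\frac\lambda2\|w\|^2$, with real labels, whose Hessian is at most $\kappa\lambda I$. Its initial gap is $\Delta_0=Q(0)-Q(w^*)$.
\end{definition}

The analysis of \cite{BGB} gives $O(\kappa\log(1/\varepsilon))$ epochs of SDCA on a $\kappa$-conditioned Poisson instance. We measure the error by $\frac\lambda2\|\hat w-w^*\|^2$. This quantity is at most the primal gap of $\hat w$, and at most the dual gap of $\alpha$ when $\hat w=w(\alpha)$, so a lower bound on it applies to both. Throughout, $c$ and $C$ are positive absolute constants, and
\[
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=p+\sqrt\kappa .
\]

\section{The optimal linear rate}\label{sec:rate}

The benchmark is Algorithm~\ref{alg}, the standard accelerated proximal gradient method applied to $D$. It stores $O(n+d)$ real numbers. As in \cite{BGB}, each coordinate update amounts to solving a quadratic equation.

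\begin{algorithm}[ht]
\caption{Accelerated dual ascent}\label{alg}
\begin{algorithmic}[1]
\State Compute $w^{(0)}=w(\alpha^{(0)})$ in one pass, and set $(\tilde\alpha,\tilde w)=(\alpha^{(0)},w^{(0)})$
\For{$t=1,\dots,p$}
\State In one pass, accumulate $w^{(t)}=w(\alpha^{(t)})$, where
\Statex \qquad\quad $\alpha_i^{(t)}=\argmax_{0<a\le\beta_i}\big\{y_i\log a-a\,x_i^\top\tilde w-\frac{(\kappa-1)y_i}{2\beta_i^2}(a-\tilde\alpha_i)^2\big\}$
\State $(\tilde\alpha,\tilde w)\leftarrow(1+q)(\alpha^{(t)},w^{(t)})-q\,(\alpha^{(t-1)},w^{(t-1)})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
On a $\kappa$-conditioned Poisson instance, Algorithm~\ref{alg} satisfies
\[
\frac\lambda2\|w^{(p)}-w^*\|^2\le D(\alpha^*)-D(\alpha^{(p)})\le2\Big(1-\frac1{\sqrt\kappa}\Big)^p\Delta_0 .
\]
\end{proposition}

The next theorem shows that a nearly quadratic memory does not improve on this.

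\begin{theorem}\label{th:rate}
Let $\kappa\ge4$, $p\ge1$ and $d\le S\le c\,d^2/\tau^5$. For every $(p,S)$-algorithm there is a $\kappa$-conditioned Poisson instance in dimension $d$, with $n\le3d$, on which
\[
\frac\lambda2\|\hat w-w^*\|^2\ge\frac{q^{2p}}{100}\,\Delta_0
\]
with probability at least $9/10$. The same holds for least-squares instances.
\end{theorem}

The proof is in Section~\ref{sec:proof-rate}. In this range of memory, reaching an error $\varepsilon\Delta_0$ requires
\[
p\ge\frac{\sqrt\kappa-1}{4}\log\frac1{100\,\varepsilon},
\]
which matches Proposition~\ref{prop:upper} up to a constant factor. For least squares the exponent itself is sharp, since the conjugate gradient method reaches the error $4q^{2p}\Delta_0$ in $p+1$ passes. When $\tau=d^{o(1)}$, the memory threshold is $d^{2-o(1)}$. It cannot be much larger, since the dataset consists of $O(d^2)$ numbers.

\subsection{Shuffled data}

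One may suspect that Theorem~\ref{th:rate} relies on an adversarial order of the samples. Shuffling them beforehand saves at most a logarithmic factor.

\begin{theorem}\label{th:shuffle}
Suppose that the samples are permuted uniformly at random, once, before the first pass. Let $\kappa\ge4$, $p\ge1$ and $d\le S\le c\,d^2/(\tau^5\log^3\tau)$. Then the conclusion of Theorem~\ref{th:rate} holds with $q^{2p}$ replaced by $q^{Cp\log(2p)}$.
\end{theorem}

\section{The cost of losing the gradient-Lipschitz assumption}\label{sec:tall}

When $n\gg d$, a memory polynomial in $d$ is affordable. For gradient-Lipschitz losses it removes the need for many passes. Indeed, let $x_i\in[0,1]^d$ and let the losses be convex with $1$-Lipschitz derivatives. An epoch of SVRG \cite{JZ} uses one full gradient and $O(1+d/\lambda)$ random samples, which can all be collected in one pass. For $\lambda\le1$, this gives $O(\log(1/\varepsilon))$ passes with $O(d^2/\lambda)$ stored numbers, whatever $n$ is.

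Problem~\eqref{eq:primal} behaves differently, even with the nonnegative, rescaled features used in the experiments of \cite{BGB}.

\begin{theorem}\label{th:tall}
Let $n\ge2d$, $0<\lambda\le d^{-2}$ and $1\le p\le c\,(d/\log^2n)^{1/3}$. Consider a $(p,S)$-algorithm that, on every dataset with nonzero $x_i\in[0,1]^d$ and $y_i=1$, returns with probability at least $2/3$ a point $\hat w\in\Pi(X)$ such that $P(\hat w)\le P(w^*)+1$. Then
\[
S\ge c\,\frac{nd}{p^7\log n}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-tall}. Its features can be written with $O(\log d)$ bits each, so the bound is tight up to logarithms when $p$ is polylogarithmic. Take $n$ polynomial in $d$, with $n\ge d^2$. An algorithm that holds both a dual vector and a Hessian, at polylogarithmic precision, then needs $d^{1/7-o(1)}$ passes. Table~\ref{tab} gives the comparison with gradient-Lipschitz losses.

\begin{table}[ht]
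\centering
\begin{tabular}{lc}
\toprule
loss & memory for a polylogarithmic number of passes\\
\midrule
least squares & $O(d^2)$ numbers\\
gradient-Lipschitz & $O(d^4)$ numbers\\
linear Poisson & $nd$ bits, up to logarithmic factors\\
\bottomrule
\end{tabular}
\caption{Features in $[0,1]^d$, $\lambda=d^{-2}$, and $n$ an arbitrarily large polynomial in $d$.}\label{tab}
\end{table}

\begin{remark}
The three theorems remain true if each sample also carries an unlimited private memory, accessible only while that sample is read. In the proofs, the holder of a sample can recompute this memory from its own data and the past messages.
\end{remark}

\section{Conclusion}

Among algorithms that read the data sequentially with a memory somewhat below $d^2$, accelerated first-order methods are optimal. Without the gradient-Lipschitz assumption, avoiding polynomially many passes requires almost as much memory as the dataset itself.

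Two questions remain open. Our bounds do not cover algorithms that draw a fresh random index at every step, as SDCA does, or that reshuffle at every pass. In particular they do not settle the conjecture of \cite{SSV}. Also, we do not know the best exponents in place of $5$ and $7$.

\section{Proofs}\label{sec:proofs}

We first prove a lemma common to the three theorems, then the results in the order in which they were stated. For each lower bound we draw a random instance and fix the seed. Averaging then yields the statement for randomized algorithms.

\subsection{Preliminaries for the proofs}\label{sec:prelim}

Let $\mathcal U$ be a compact metric space with a probability measure $\pi$, and let $W$ be the $1$-Wasserstein distance. Let $Z_1,\dots,Z_K$ be independent random inputs, where $Z_t$ determines a $1$-Lipschitz map $T_t:\mathcal U\to\mathcal U$. Fix $u_0\in\mathcal U$ and put $u_t=T_tu_{t-1}$.

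Each input has an \emph{owner}, and consecutive inputs have different owners. The owners write messages of fixed lengths in a fixed order. Each message is a function of its writer's inputs and of the earlier messages. Let $\Gamma_1,\dots,\Gamma_{K+1}$ be increasing prefixes of the transcript, taken at deterministic times, with $\Gamma_1$ empty. We assume that
\begin{equation}\label{eq:silent}
\text{the owner of $Z_t$ writes nothing between $\Gamma_t$ and $\Gamma_{t+1}$.}
\end{equation}
Write $Z_{-t}=(Z_s)_{s\ne t}$, and let $\nu_t$ be the conditional law of $Z_t$ given $(\Gamma_t,Z_{-t})$. Define
\[
\omega_t(u)=W(\text{law of }T_tu\text{ under }\nu_t,\ \pi),\qquad \eta_1=\omega_1(u_0),\qquad \eta_t=\E\int\omega_t\,d\pi\quad(t\ge2).
\]

\begin{lemma}\label{lem:chain}
If $h:\mathcal U\to\R$ is a $1$-Lipschitz function determined by $\Gamma_{K+1}$, then
\[
\E\,h(u_K)\le\E\int h\,d\pi+\sum_{t=1}^K\eta_t .
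\]
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by $(\Gamma_t,Z_{-t})$. Since $u_{t-1}$ is $\mathcal F_t$-measurable, $\omega_t(u_{t-1})$ is the distance from $\pi$ to the law of $u_t$ given $\mathcal F_t$. So every $1$-Lipschitz function $f$ determined by $\mathcal F_t$ satisfies
\begin{equation}\label{eq:step}
\E f(u_t)\le\E\int f\,d\pi+\E\,\omega_t(u_{t-1}).
\end{equation}
By~\eqref{eq:silent}, $\mathcal F_t$ determines $\Gamma_{t+1}$. The law $\nu_{t+1}$ is the prior of $Z_{t+1}$ conditioned on the values that are consistent with its owner's messages in $\Gamma_{t+1}$. It depends only on $\Gamma_{t+1}$ and on that owner's other inputs, which do not include $Z_t$. Hence $\mathcal F_t$ determines $\omega_{t+1}$. This function is $1$-Lipschitz because $T_{t+1}$ is.

Taking $f=\omega_{t+1}$ in~\eqref{eq:step} gives $\E\,\omega_{t+1}(u_t)\le\eta_{t+1}+\E\,\omega_t(u_{t-1})$. Sum over $t<K$, then apply~\eqref{eq:step} with $t=K$ and $f=h$.
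\end{proof}

If the owner of $Z_t$ writes at most $B$ bits, then $\Gamma_t$ takes at most $2^B$ values given $Z_{-t}$. Therefore
\begin{equation}\label{eq:kl}
\E\,\mathrm{KL}(\nu_t\,\|\,\text{prior of }Z_t)\le B .
\end{equation}

\paragraph{The reversed order.}
Let $K=p+1$, with one owner per input. List first the samples that depend on $Z_K$, then those that depend on $Z_{K-1}$, and so on. Samples that depend on no input come last and are read by the owner of $Z_1$. Each owner runs the algorithm on its samples and writes the resulting state. For $2\le t\le K$, let $\Gamma_t$ end when the owner of $Z_t$ finishes its part of pass $t-1$. Let $\Gamma_{K+1}$ be the whole transcript. Then~\eqref{eq:silent} holds, because in pass $t$ the samples of $Z_{t+1}$ are read before those of $Z_t$.

\paragraph{A transport inequality.}
The group $SO(m)$ with the Frobenius metric has Ricci curvature $(m-2)/4$ \cite[Appendix~F]{AGZ}. The Bakry--\'Emery criterion and the Otto--Villani theorem \cite{OV} then give the following. Let $\nu$ be a law on a product $\prod_lSO(m_l)$, with all $m_l\ge m\ge3$. There is a coupling of $(O_l)\sim\nu$ with a Haar distributed $(\tilde O_l)$ such that
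\begin{equation}\label{eq:T2}
\E\sum_l\|O_l-\tilde O_l\|_F^2\le\frac8{m-2}\,\mathrm{KL}(\nu\,\|\,\text{Haar}).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:upper}}

Use the norm $\|\alpha\|_\beta^2=\frac1n\sum_iy_i\alpha_i^2/\beta_i^2$. By~\eqref{eq:kappa}, the function $f(\alpha)=\frac\lambda2\|w(\alpha)\|^2+\frac12\|\alpha\|_\beta^2$ is $1$-strongly convex and $\kappa$-smooth. The function $-D-f$, restricted to $\prod_i(0,\beta_i]$, is separable, closed and convex. Since $w(\cdot)$ is affine, Algorithm~\ref{alg} is the V-FISTA method for this splitting. By \cite[Theorem~10.42]{Beck}, its gap after $p$ steps is at most
\[
(1-\kappa^{-1/2})^p\big(\Delta_0+\tfrac12\|\alpha^{(0)}-\alpha^*\|_\beta^2\big).
\]
Strong convexity gives $\frac12\|\alpha^{(0)}-\alpha^*\|_\beta^2\le\Delta_0$. Finally, $\nabla D(\alpha^*)=0$ and the concavity of the logarithm give $D(\alpha^*)-D(\alpha)\ge\frac\lambda2\|w(\alpha)-w^*\|^2$. \qed

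\subsection{Proof of Theorem~\ref{th:rate}}\label{sec:proof-rate}

\paragraph{The least-squares instance.}
Let $K=p+1$, $k=K+\lceil\sqrt\kappa\rceil$ and $m=\lfloor(d-1)/(k+1)\rfloor$. Let $A_1,\dots,A_K$ be independent Haar matrices in $SO(m)$, and let $A_t=I$ for $K<t\le k$. Fix a unit vector $u_0\in\R^m$ and put $u_t=A_tu_{t-1}$. Set
\[
\theta=\frac{\kappa-1}4=\frac q{(1-q)^2},\qquad\theta_0=\frac1{1-q},
\]
and define, for $z=(z_0,\dots,z_k)\in(\R^m)^{k+1}$,
\[
Q(z)=\frac{\theta_0}2\|z_0-u_0\|^2+\frac\theta2\sum_{t=1}^k\|z_t-A_tz_{t-1}\|^2+\frac{\theta(1-q)}2\|z_k\|^2+\frac12\|z\|^2 .
\]
This is a least-squares instance with $\lambda=1$ and $n_0=(k+2)m$ samples, one for each scalar residual. Each sample depends on at most one row of one matrix $A_t$. We pad with zero features to reach dimension $d$.

After an orthogonal change of basis in each block, the Hessian of $Q$ is $(I+M)\otimes I_m$. Here $M$ is an irreducible tridiagonal matrix that does not depend on the $A_t$. Its absolute row sums are $\theta_0+2\theta$, $4\theta$ and $(3-q)\theta$. As $q\ge1/3$, all are at most $4\theta$, and the last is smaller. The Perron--Frobenius theorem gives $\|M\|<4\theta=\kappa-1$, so the instance is $\kappa$-conditioned.

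The identities $\theta(1-q)^2=q$ and $\theta_0=1+\theta(1-q)$ show that the gradient vanishes at $z_t^*=\frac12q^tu_t$. Consequently
\[
\Delta_0=\tfrac12\theta_0\,u_0^\top z_0^*=\theta_0/4\qquad\text{and}\qquad Q(z^*)=\theta_0/4 .
\]

\paragraph{An accurate output reveals $u_K$.}
Let $\rho^2=\frac14\sum_{t=K}^kq^{2t}$. Since $q\le e^{-2/\sqrt\kappa}$,
\[
\rho^2\ge\frac{(1-e^{-4})\,q^{2K}}{4(1-q^2)}\ge0.49\,q^{2K}\Delta_0 .
\]
Given the output $\hat z$, put $\hat u=\frac1{2\rho^2}\sum_{t=K}^kq^t\hat z_t$. As $u_t=u_K$ for $t\ge K$, the Cauchy--Schwarz inequality gives $\|\hat z-z^*\|\ge\rho\|\hat u-u_K\|$.

Let $e=\hat u/\|\hat u\|$, or any fixed unit vector if $\hat u=0$. If $\|\hat u-u_K\|^2\le1/2$, then $|e^\top u_K|\ge1/\sqrt2$. Apply Lemma~\ref{lem:chain} on the unit sphere, with the Euclidean distance, the uniform law $\pi$ and $h(u)=|e^\top u|$. By Markov's inequality,
\begin{equation}\label{eq:error}
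\tfrac12\|\hat z-z^*\|^2\ge0.12\,q^{2K}\Delta_0\quad\text{with probability at least }1-\sqrt2\Big(\frac1{\sqrt m}+\sum_t\eta_t\Big).
\end{equation}

\paragraph{Bounding $\eta_t$.}
Take $Z_t=T_t=A_t$, in the reversed order. Then $\eta_1=0$. For $t\ge2$, couple $A\sim\nu_t$ with a Haar matrix $\tilde A$ as in~\eqref{eq:T2}. For every unit vector $u$, the vector $\tilde Au$ has law $\pi$. Moreover $\int\|(A-\tilde A)u\|^2\,d\pi(u)=\|A-\tilde A\|_F^2/m$. Each owner writes $pS$ bits, so~\eqref{eq:kl} and Jensen's inequality give
\[
\eta_t\le\sqrt{\frac{8pS}{m(m-2)}}\le\frac{4\sqrt{pS}}m .
\]
The assumptions imply $d\ge\tau^5/c$ and $m\ge d/(4\tau)$. Hence $\sum_t\eta_t\le16\sqrt c$ and $m^{-1/2}\le2\sqrt c$. For $c$ small, the probability in~\eqref{eq:error} is at least $9/10$. Since $0.12\,q^2\ge1/75$, this proves the least-squares case.

\paragraph{The Poisson instance.}
Let $(a_i,b_i)_{i\le n_0}$ be the features and labels of $Q$. For $\gamma>0$, replace each of these samples by two samples with label $2$ and features
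\[
x_i^\pm=\Big(1\mp\frac{\gamma b_i}{\sqrt2},\ \pm\frac{a_i}{\sqrt2}\Big).
\]
There are $n=2n_0\le3d$ samples. With $\lambda=1$ and $w=(w_0,w')$,
\[
P(w)=w_0-\frac1{n_0}\sum_{i=1}^{n_0}\log\Big(w_0^2-\tfrac12(a_i^\top w'-\gamma b_iw_0)^2\Big)+\tfrac12\|w\|^2 .
\]
A Taylor expansion gives, as $\gamma\to0$,
\[
\gamma^{-2}\big(P(1+\gamma v,\gamma z)-\tfrac32\big)\longrightarrow\tfrac32v^2+Q(z),
\]
uniformly for bounded $(v,z)$ and uniformly in the rotations. The left side is convex and the limit is $1$-strongly convex, so the minimizers and the minima also converge uniformly. Thus
\[
w^*=(1,\gamma z^*)+o(\gamma),\qquad P(w^*)=\tfrac32+\gamma^2\theta_0/4+o(\gamma^2),\qquad\alpha_i^*\to2 .
\]
Take $\alpha_i^{(0)}=2$ for all $i$. Then $D(\alpha^{(0)})=3/2$, so the initial gap is $\gamma^2(\theta_0/4+o(1))$.

Choose a common bound $\beta>2$ with $(\beta/2)^2\max\{2,\|M\|\}<\kappa-1$. The matrix $\frac1n\sum\frac{\beta^2}2x_i^\pm x_i^{\pm\top}$ tends to $(\beta/2)^2\,\mathrm{diag}\big(2,\frac1{n_0}\sum_ia_ia_i^\top\big)$. So the instance is $\kappa$-conditioned for all small $\gamma$, whatever the rotations are.

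Each sample still depends on at most one row of one rotation. Hence~\eqref{eq:error} applies to $\hat z=\hat w'/\gamma$. As $1/75>1/100$, the theorem follows by taking $\gamma$ small enough. \qed

\subsection{Proof of Theorem~\ref{th:shuffle}}

Use the same instances with $K=2pL$, where $L=\lceil C_0\log(2p)\rceil$ and $C_0$ is a large constant. Now $m\ge d/(6L\tau)$. It suffices to show that the bound in~\eqref{eq:error} still holds with probability $9/10$.

There are two owners, one for each half of the shuffled list. They write $2p$ states in turn. Split $A_1,\dots,A_K$ into $2p$ consecutive groups of $L$ matrices, and give group $t$ to the owner who does not write message $t$. We apply Lemma~\ref{lem:chain} to the groups, with $\Gamma_t$ made of the first $t-1$ messages.

Call a row of $A_l$ \emph{secret} if every sample built from it lies in its owner's half. Each row is secret with probability at least $1/5$, and for a given matrix these events are pairwise negatively correlated. By Chebyshev's inequality, every $A_l$ has at least $m/8$ secret rows, except with probability $O(K/m)$. Fix such a permutation.

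Generate $A_l=O_l\bar A_l$, where $\bar A_l$ is Haar on $SO(m)$ and $O_l$ is an independent Haar rotation of the secret coordinates. Make the $\bar A_l$ public, that is, condition on them. They determine all the rows that are not secret. Let $Z_t$ consist of the $O_l$ of group $t$, and let $T_t$ be the product of its matrices $A_l$. The assumptions of Lemma~\ref{lem:chain} hold. We bound $\eta_t$ by the sum of two distances, on average over the $\bar A_l$.

\paragraph{From the posterior to the prior.}
Couple $(O_l)\sim\nu_t$ with $(\tilde O_l)$ as in~\eqref{eq:T2}. The corresponding products satisfy $\|T-\tilde T\|_F\le\sum_l\|O_l-\tilde O_l\|_F$. As before, the mean distance between $Tu$ and $\tilde Tu$, for $u\sim\pi$, is at most
\[
\sqrt{\frac{8LpS}{m(m/8-2)}}\le\frac{12\sqrt{LpS}}m .
\]
For $t=1$ the posterior is the prior, and this term vanishes.

\paragraph{From the prior to $\pi$.}
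Let $R$ be the projector on the secret coordinates of $A_l$. Under the prior, applying $A_l$ to $v$ amounts to forming $y=\bar A_lv$ and replacing $Ry$ by $\|Ry\|\xi$, where $\xi$ is a uniform unit vector in the range of $R$. Run this chain from a fixed $u$ and from a uniform starting point, with the same vectors $\xi$. Given the $\bar A_l$, the second chain has law $\pi$ at all times.

If the chains are at $v$ and $v'$, their next squared distance is
\[
\|(I-R)\bar A_l(v-v')\|^2+\big(\|R\bar A_lv\|-\|R\bar A_lv'\|\big)^2 .
\]
The matrix $\bar A_l$ is independent of $(v,v')$, so the first term has mean at most $\frac78\|v-v'\|^2$. The two norms in the second term have the same law. Their variance is at most $1/(m-1)$, by the Poincar\'e inequality on the sphere, so this term has mean at most $4/(m-1)$. After $L$ steps, the mean squared distance is at most $4(7/8)^L+32/(m-1)$.

\medskip
Altogether, the mean of $\sum_t\eta_t$ is at most
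\[
2p\Big(\frac{12\sqrt{LpS}}m+2\Big(\frac78\Big)^{L/2}+\frac6{\sqrt{m-1}}\Big).
\]
Choose $C_0$ large and then $c$ small. This quantity and $K/m$ are then as small as required. \qed

\subsection{Proof of Theorem~\ref{th:tall}}\label{sec:proof-tall}

We encode a pointer chase in the constraints of $\Pi(X)$. Each constraint carries about $b$ bits, and finding a pointer in advance costs a constant fraction of them.

\paragraph{Hidden pointers.}
Write $[N]=\{1,\dots,N\}$. Independently for $i\in[N]$, draw two sets $\mathcal A_i,\mathcal B_i\subset[b]$ as follows. A uniform element $J_i$ belongs to both. For each $l\ne J_i$, a fair coin $\sigma_{il}$ names one of the two sets. The element $l$ belongs to the named set with probability $1/2$, and does not belong to the other. Thus $\mathcal A_i\cap\mathcal B_i=\{J_i\}$. The next lemma is a version of the set-intersection bound of \cite{ACK}.

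\begin{lemma}\label{lem:sets}
Let $\Gamma$ be the transcript of a deterministic protocol of at most $B$ bits between a player holding $(\mathcal A_i)$ and a player holding $(\mathcal B_i)$. Let $J'$ be uniform on $[b]$ and independent of everything else. Then
\[
\frac1N\sum_{i=1}^N\TV\big((\Gamma,J_i),(\Gamma,J')\big)\le8\sqrt{\frac B{Nb}} .
\]
\end{lemma}

\begin{proof}
Let $Y_{il}\in\{0,1\}^2$ record whether $l\in\mathcal A_i$ and whether $l\in\mathcal B_i$. For $l\ne j$, let $I_{ijl}=I(\Gamma;Y_{il}\mid J,\sigma,J_i=j)$, in bits. The $Y_{il}$ are independent given $(J,\sigma)$, so
\begin{equation}\label{eq:info}
\frac1b\sum_i\sum_{j\ne l}I_{ijl}\le B .
\end{equation}

Fix $i$ and $j\ne l$. Condition on $J$, with $J_i=j$, and on all coins except $\sigma_{il}$. The remaining bits of the two players are independent, so we obtain a private-coin protocol with input $Y_{il}$. Let $\mu_{00},\mu_{01},\mu_{10},\mu_{11}$ be its transcript laws, and let $I$ be the information $I(\Gamma;Y_{il}\mid\sigma_{il})$ under this conditioning.

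Let $\mathsf h$ be the Hellinger distance, with $\mathsf h^2(\mu,\mu')=1-\sum\sqrt{\mu\mu'}$, so that $\TV\le\sqrt2\,\mathsf h$. Put $h_1=\mathsf h(\mu_{00},\mu_{10})$ and $h_2=\mathsf h(\mu_{00},\mu_{01})$. We use two facts from \cite[Lemmas~6.2 and~6.3]{BJKS}.
\begin{itemize}
\item If a fair bit selects one of two laws, a draw from that law carries at least their squared Hellinger distance in information about the bit. Hence $I\ge(h_1^2+h_2^2)/2$.
\item Every private-coin protocol satisfies $\mathsf h(\mu_{00},\mu_{11})=\mathsf h(\mu_{01},\mu_{10})$. This is at most $h_1+h_2$.
\end{itemize}
The actual law of $\Gamma$ is $\bar\mu=\frac12\mu_{00}+\frac14\mu_{01}+\frac14\mu_{10}$, so
\[
\TV(\bar\mu,\mu_{11})\le\tfrac54\sqrt2\,(h_1+h_2)\le4\sqrt I .
\]

Let $\mu^{i,j}$ be the law of $\Gamma$ given $J_i=j$. Let $\mu^{i,\{j,l\}}$ be its law when both $j$ and $l$ are put in both sets; this law is symmetric in $j$ and $l$. Averaging over the conditioning gives $\TV(\mu^{i,j},\mu^{i,\{j,l\}})\le4\sqrt{I_{ijl}}$. By convexity and the triangle inequality,
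\[
\TV\big((\Gamma,J_i),(\Gamma,J')\big)\le\frac1{b^2}\sum_{j\ne l}\TV(\mu^{i,j},\mu^{i,l})\le\frac8{b^2}\sum_{j\ne l}\sqrt{I_{ijl}} .
\]
Average over $i$, then use the Cauchy--Schwarz inequality and~\eqref{eq:info}.
\end{proof}

\paragraph{The chain.}
Set
\[
K=p+1,\quad H=20000K,\quad\Lambda=\lceil\log_2(100n)\rceil,\quad r=2H\Lambda,\quad F=36bH,
\]
where $b$ is the largest integer with $(2K+1)rF\le d-1$. Let $N$ be the largest even integer not exceeding $n/(16K)$. The assumption on $p$ ensures that
\begin{equation}\label{eq:sizes}
b\ge3\Lambda,\qquad b=\Omega\Big(\frac d{p^3\log n}\Big),\qquad N=\Omega\Big(\frac np\Big).
\end{equation}
For $t\in[K]$, the input $Z_t$ consists of sets $(\mathcal A^t_i,\mathcal B^t_i)_{i\in[N]}$ as above and of an independent uniform map $g_t:[N]\times[b]\to[N]$. Put $T_t(i)=g_t(i,J_i^t)$ and $u_0=1$. We call the chain \emph{blocked} if $u_K\le N/2$.

By Chernoff's bound, every fiber of every $g_t$ has at most $2b$ elements, except with probability $KNe^{-b/3}\le1/100$. Call this event $\mathcal E$.

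\paragraph{The dataset.}
Let $z$ consist of $2K+1$ arrays of size $r\times F$: vertex arrays numbered $0,\dots,K$ and edge arrays numbered $1,\dots,K$. A \emph{code} selects one entry in each row of an array. Its \emph{value} is the mean of these $r$ entries.

Draw independent uniform codes, one for each $i\in[N]$ in each vertex array and one for each $(i,j)\in[N]\times[b]$ in each edge array. The codes are public. Their values $V_t(i)$ and $E_t(i,j)$ are linear forms in $z$. Consider the following forms $\varphi(z)$, for $t\in[K]$ and $i\in[N]$:
\begin{align*}
&\text{(A)}\quad\sum_{j\in\mathcal A_i^t}E_t(i,j)-V_{t-1}(i), &&\text{(B)}\quad-\sum_{j\notin\mathcal B_i^t}E_t(i,j),\\
&\text{(G)}\quad V_t(i)-\sum_{(i',j)\in g_t^{-1}(i)}E_t(i',j), &&\text{(T)}\quad-V_K(i)\quad\text{for }i\le N/2 .
\end{align*}
Add the forms (P), equal to $b$ times a single entry of an edge array. There are at most $3KN+N/2+KrF\le15n/32$ forms in total.

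For $w=(w_0,w')$, put $z=w'/(4b)$ and $v=w_0+\frac12\sum_lw'_l$. We specify each sample by its intensity $w^\top x_i$:
\begin{itemize}
\item one sample of intensity $v+\varphi(z)$ for each form $\varphi$;
\item $\lceil n/4\rceil$ samples of intensity $V_0(u_0)/H$;
\item all remaining samples, at least $n/4$ of them, of intensity $v$.
\end{itemize}
Unused coordinates have zero features. On $\mathcal E$, the coefficients of the forms lie in $[-2b,2b]$, so all features lie in $[0,1]$. Outside $\mathcal E$ we clip each feature to $[0,1]$. With $\chi(s)=s-\log s\ge1$, the objective is
\[
P(w)=\frac1n\sum_{i=1}^n\chi(w^\top x_i)+\frac\lambda2\|w\|^2 .
\]

\paragraph{If the chain is blocked.}
Assume $\mathcal E$, and let $w\in\Pi(X)$. Then $v>0$ and $\varphi(z)>-v$ for every form. By (P), every $E_t(i,j)$ is at least $-v/b$.

Take $i=u_{t-1}$ and $j=J_i^t$, and add (A) and (B). The terms indexed by $\mathcal A_i^t\setminus\{j\}$ cancel. At most $b$ other edge terms remain, each with a minus sign. Hence $E_t(i,j)\ge V_{t-1}(u_{t-1})-3v$. Likewise (G) at $u_t$ gives $V_t(u_t)\ge E_t(i,j)-3v$. Summing over $t$ and using (T),
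\begin{equation}\label{eq:blocked}
V_0(u_0)\le(6K+1)v\le7Kv .
\end{equation}

\paragraph{If the chain is not blocked.}
Assume $\mathcal E$ again. Each array has one \emph{true} code: that of $u_t$ in vertex array $t$, and that of $(u_{t-1},J^t_{u_{t-1}})$ in edge array $t$. Let $z^\circ$ equal $H$ on the entries selected by the true codes and $0$ elsewhere. Let $w^\circ$ correspond to $z=z^\circ$ and $v=1$.

In each form of type (A), (B), (G) or (T), the true codes either are absent or cancel. At most $3b$ other codes appear. The number of nonzero entries they select is dominated by a binomial variable with parameters $(3br,1/F)$, whose mean is $\Lambda/6$. By Chernoff's bound it exceeds $\Lambda$ with probability at most $2^{-\Lambda}$. So, except with probability $1/100$, all these forms satisfy $|\varphi(z^\circ)|\le H\Lambda/r=1/2$. Their samples, at most $n/2$ in number, then have loss at most $1.2$.

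Exactly $Kr$ samples of type (P) have intensity $1+bH$. Their total loss in excess of $1$ is at most $KrbH\le d/72$. All other samples have intensity $1$. Finally $\|w'^\circ\|_1=4bH(2K+1)r\le d/9$, which gives $\|w^\circ\|\le d/6$. Therefore
\[
P(w^*)\le P(w^\circ)\le1+0.1+\tfrac1{72}+\tfrac1{72}\le1.2 .
\]

A successful output has $P(\hat w)\le2.2$. Since $\chi\ge1$, it satisfies $\chi(v)\le5.8$ and $\chi(V_0(u_0)/H)\le5.8$. Thus $v\le8$ and
\[
V_0(u_0)\ge He^{-5.8}>56K\ge7Kv .
\]
Testing~\eqref{eq:blocked} at $\hat w$ therefore decides whether the chain is blocked, with probability at least $2/3-2/100>0.64$.

\paragraph{The memory bound.}
Use the reversed order. For each $t$, list the samples of type (A), then (B), then (G), and write the state after each of these three lists. Apply Lemma~\ref{lem:chain} on $[N]$, with the discrete metric and the uniform law, so that $W=\TV$. We have $\eta_1=0$.

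For $t\ge2$, fix the codes and $Z_{-t}$. Given $g_t$, the transcript $\Gamma_t$ is determined by a protocol of at most $2pS$ bits between the holders of $(\mathcal A_i^t)$ and $(\mathcal B_i^t)$. By Lemma~\ref{lem:sets}, replacing $J_i^t$ by $J'$ changes the law of $(\Gamma_t,g_t(i,J_i^t))$ by at most $8\sqrt{2pS/(Nb)}$, on average over $i$.

The $Nb$ values $g_t(i,j)$ are independent, and $\Gamma_t$ has entropy at most $3pS$. Hence $\sum_{i,j}I(\Gamma_t;g_t(i,j))\le3pS$. By Pinsker's inequality, the law of $g_t(i,J')$ given $\Gamma_t$ is within $\sqrt{3pS/(2Nb)}$ of uniform, on average. Adding the two bounds gives $\eta_t\le13\sqrt{pS/(Nb)}$.

Let $h(u)$ equal $1$ if the decision of the algorithm is correct for the endpoint $u$, and $0$ otherwise. Then $\int h\,d\pi=1/2$, and Lemma~\ref{lem:chain} yields
\[
0.64\le\frac12+13p\sqrt{\frac{pS}{Nb}} .
\]
Hence $S=\Omega(Nb/p^3)$, and~\eqref{eq:sizes} concludes the proof. \qed

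\end{document}
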